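\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{\textsc{Power-Saving Variance Bounds for Suprema of Gaussian Processes with Block Sign Symmetries}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a convex Lipschitz function of a standard Gaussian vector whose coordinates are covered at least twice by a family of blocks. We show that in the Poincar\'e inequality the gradient along each block can be replaced by its average over that block. The error is a power of an explicit parameter that depends on the overlaps of the blocks and on the mean curvature of the function. Sign symmetries make the averaged gradients vanish, and the inequality then saves a power in the variance of suprema of strongly correlated Gaussian processes. For example, on every graph with $m$ edges, maximum degree $\Delta$ and average degree $d$, the ground state energy of the zero-field spin glass with standard Gaussian couplings has variance at most $Cm(\Delta/d^2)^{1/15}$. The same bound holds at every temperature. For the ground state of the zero-field Sherrington--Kirkpatrick model it reads $O(n^{14/15})$. For normalized fields of degree at most two on the discrete cube we also prove a converse, which determines the variance and the concentration function of the maximum up to powers. We do not claim that the exponents are optimal.
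\end{abstract}

\section{Introduction}\label{sec:intro}
The variance of the supremum $Z$ of a centered Gaussian process $\{X_u : u \in U\}$ never exceeds $\bar\sigma^2 = \sup_u \Var(X_u)$. On large index sets it is often much smaller, a phenomenon known as \emph{superconcentration} \citep{chatterjee2014}. In this paper we identify a mechanism that makes $\Var(Z)/\bar\sigma^2$ polynomially small. It rests on convexity and on sign symmetries of the process.

The size of the variance limits every anti-concentration inequality. Indeed, L\'evy's concentration function
\begin{align*}
Q(Z,\varepsilon) = \sup_{t\in\R}\PP\{t \le Z \le t+\varepsilon\}, \qquad \varepsilon>0,
\end{align*}
is at least a constant multiple of $\varepsilon/\sqrt{\Var(Z)+\varepsilon^2}$, and for log-concave laws this is its true order \citep{bobkov2015}. \citet{giessing2023} proposed the same two-sided description for all Gaussian suprema and stressed that, to use it, one must know how fast the variance collapses. The description fails in that generality \citep{vijaykumar2026}, although it is correct for the fields on the discrete cube studied below. The question about the rate of collapse stands in either case. Building on \citet{ding2015} and \citet{tanguy2015}, \citet{giessing2023} gave variance bounds that match for nearly uncorrelated marginals and pointed out the gap that remains under strong correlation.

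The standard test case for this gap is the Gaussian quadratic form
\begin{align}\label{eq:graph}
X_u = \sum_{\{v,w\}\in\mathcal E} g_{vw}u_vu_w, \qquad u\in\{-1,1\}^n,
\end{align}
where $\mathcal E$ is the edge set of a graph on $n$ vertices and the $g_{vw}$ are independent standard normal. Its maximum is the ground state energy of a spin glass. On the complete bipartite graph it is the $\ell_\infty\to\ell_1$ norm of a Gaussian matrix. On the complete graph, $n^{-1/2}X$ is the Sherrington--Kirkpatrick (SK) model, for which $\bar\sigma^2$ is of order $n$.

General methods, such as the $L^1$--$L^2$ inequality of \citet{talagrand1994}, gain a logarithm when they apply. \citet{chatterjee2009} proved the bound $O(n/\log n)$ for the variance of the SK free energy at each positive temperature, and \citet{chenlam2023} extended it to other disorder distributions. \citet{chl2018} obtained $o(n)$ for the ground state energy of zero-field mixed even $p$-spin models. Power savings are known for certain mixtures that exclude the SK model \citep{chatterjee2008}. Recently, \citet{openai2026} found the exact order $n^{1/3}$ for the SK free energy at each fixed inverse temperature $\beta\in(1,\infty)$, which is sharper than our bound in that case. We are not aware of an earlier power saving for the SK ground state, for the $\ell_\infty\to\ell_1$ norm, or for general regular graphs of large degree.

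Our main result is an improved Poincar\'e inequality for convex Lipschitz functions whose variables are covered twice by weakly overlapping blocks (Sections~\ref{sec:main} and~\ref{sec:proof}). Its proof uses neither exchangeability nor a formula for $\E[Z]$. For the maximum of \eqref{eq:graph} on any $d$-regular graph it gives the upper bound in
\begin{align}\label{eq:regular}
n/80 \;\le\; \Var(Z)\;\le\; C\,n\,d^{14/15},
\end{align}
whereas $\bar\sigma^2 = nd/2$. It also yields chaos under polynomially small perturbations on such graphs, and a power saving for all zero-field mixed $p$-spin models whose covariance function has finite second derivative at one (Section~\ref{sec:literature}). Finally, for fields of degree at most two on the discrete cube, normalized so that the coefficient variances at each site sum to at most one, we show that $\Var(Z)/n$ lies between two powers of an explicit function of these variances (Section~\ref{sec:lower}).

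Throughout, $c$ and $C$ are positive absolute constants, and $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor.

\section{Variance inequalities for convex functions and Gaussian processes}\label{sec:main}
Let $I$ be a finite nonempty set and $g$ a standard Gaussian vector in $\R^I$. We call \emph{blocks} $I_1,\dots,I_n\subseteq I$ a \emph{double cover} if each element of $I$ lies in at least two of them. In the basic example, $I$ is the edge set of a graph and $I_v$ consists of the edges at the vertex $v$. We write $\nabla_v$ and $\nabla_{vw}$ for the gradients in the coordinates $I_v$ and $I_v\cap I_w$. The symbol $\E_v$ denotes integration over $g_{I_v}$ with the other coordinates held fixed. For an independent copy $g'$ of $g$ we put $g^t = e^{-t}g+\sqrt{1-e^{-2t}}\,g'$.

\begin{assumption}\label{ass}
The blocks form a double cover, $f:\R^I\to\R$ is convex, and $\sigma_v,\sigma_{vw},a\ge0$ are numbers such that
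\begin{align*}
|\nabla_v f|\le\sigma_v \ \text{ a.e.},\qquad |\nabla_{vw}f|\le\sigma_{vw} \ \text{ a.e.}\quad(v\ne w),\qquad \sum_{v=1}^n\E\langle g_{I_v},\nabla_vf(g)\rangle\le a .
\end{align*}
Not all $\sigma_v$ vanish.
\end{assumption}

By Gaussian integration by parts, the last sum is the total of the mean Laplacians of $f$ in the blocks. With sums over $v\neq w$ running over ordered pairs, define
\begin{align}\label{eq:omega}
N=\sum_{v=1}^n\sigma_v^2,\qquad \sigma_*=\max_v\sigma_v,\qquad \omega=\frac{\sigma_*^2\,a^4}{N^5}\sum_{v\ne w}\sigma_{vw}^4 .
\end{align}
The parameter $\omega$ does not change when $f$ is multiplied by a positive constant.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass},
\begin{align}\label{eq:main}
\Var(f(g))\le\frac12\sum_{v=1}^n\E\big|\E_v\nabla_vf(g)\big|^2+77\,N\omega^{1/15}.
\end{align}
If in addition $\E_v\nabla_vf=0$ for all $v$, then for $0<t\le1$,
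\begin{align}\label{eq:chaos}
\E\langle\nabla f(g),\nabla f(g^t)\rangle\le19\,N\left(\frac{\omega}{t^{15}}\right)^{1/12}.
\end{align}
\end{theorem}

\begin{remark}
The Poincar\'e inequality gives $\Var(f(g))\le\frac12\sum_v\E|\nabla_vf|^2\le N/2$. Theorem~\ref{thm:main} moves the average over the block inside the square. The factor $1/2$ in \eqref{eq:main} cannot be lowered: if $f$ is linear and each coordinate lies in exactly two blocks, then $a=0$ is admissible and equality holds.
\end{remark}

\begin{remark}\label{rem:even}
If $f$ is unchanged when all coordinates in $I_v$ change sign simultaneously, then $\nabla_vf$ is odd in $g_{I_v}$, and so $\E_v\nabla_vf=0$. We call this a \emph{block sign symmetry}.
\end{remark}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}. For suprema, the number $a$ is controlled by the mean.

\begin{corollary}\label{cor:sup}
Suppose that each element of $I$ lies in at least two and at most $p$ blocks. Let $T\subset\R^I$ be a compact set, containing a nonzero point, that is invariant under the sign change of each block. Then $Z=\sup_{x\in T}\langle g,x\rangle$ satisfies $\Var(Z)\le77N\omega^{1/15}$, where $N$ and $\omega$ are computed from
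\begin{align*}
\sigma_v=\sup_{x\in T}|x_{I_v}|,\qquad\sigma_{vw}=\sup_{x\in T}|x_{I_v\cap I_w}|,\qquad a=p\,\E[Z].
\end{align*}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:sup}]
Write $Z=f(g)$. Almost surely $\nabla f(g)\in T$ and $\langle g,\nabla f(g)\rangle=Z$. Each $\E[g_e\partial_ef]$ is nonnegative because $\partial_ef$ is nondecreasing in $g_e$. Hence $\sum_v\E\langle g_{I_v},\nabla_vf\rangle\le p\,\E[Z]$. Now apply Theorem~\ref{thm:main} and Remark~\ref{rem:even}.
\end{proof}

Next we consider multilinear processes of unrestricted degree. For $S\subseteq[n]=\{1,\dots,n\}$, $n\ge2$, let $u_S=\prod_{v\in S}u_v$. Given $s_S\ge0$ and independent standard normal variables $g_S$, set
\begin{align}\label{eq:multilinear}
X_u=\sum_{S\subseteq[n]}\sqrt{s_S}\,g_Su_S,\qquad\text{where}\quad\sum_{S\ni v}s_S\le1\ \text{ for all }v\in[n].
\end{align}
Up to scaling, every centered stationary Gaussian field on the group $\{-1,1\}^n$ has this form in law. Let $U\subseteq[-1,1]^n$ be nonempty and compact and let $\mu$ be a probability measure on $U$. Assume that both are invariant under sign changes of the coordinates, and put
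\begin{align}\label{eq:free}
Z_\beta=\frac1\beta\log\int_Ue^{\beta X_u}\,d\mu(u)\quad(0<\beta<\infty),\qquad Z_\infty=Z=\sup_{u\in U}X_u .
\end{align}

\begin{theorem}\label{thm:multilinear}
In the setting of \eqref{eq:multilinear} and \eqref{eq:free}, let $\eta=\frac1n\sum_{v\ne w}\big(\sum_{S\ni v,w}s_S\big)^2$. For all $\beta\in(0,\infty]$,
\begin{align*}
\Var(Z_\beta)\le\sum_{|S|\le1}s_S+Cn\,\eta^{1/17}.
\end{align*}
If $p\ge2$ and $s_S=0$ whenever $|S|>p$, then $\eta^{1/17}$ may be replaced by $(p^2\eta)^{1/15}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:multilinear}]
Write $Z_\beta=f_0(g)$. The function $f_0$ is convex, and almost everywhere $\partial_Sf_0=\sqrt{s_S}\int u_S\,d\nu$ for a probability measure $\nu$ on $U$ that depends on $g$ but not on $S$. Fix an integer $p\ge2$, and let $I=\{S:2\le|S|\le p\}$ and $I_v=\{S\in I:v\in S\}$. Let $f$ be the average of $f_0$ over the coordinates outside $I$. Since $\sum_S|S|s_S\le n$, the Poincar\'e inequality in those coordinates gives
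\begin{align*}
\Var(Z_\beta)\le\Var(f)+\sum_{|S|\le1}s_S+\sum_{|S|>p}s_S,\qquad\sum_{|S|>p}s_S\le\frac np .
\end{align*}
Changing the signs of all $g_S$ with $S\ni v$ has the same effect as changing the sign of $u_v$. Thus $f$ is convex and has all block sign symmetries. We may take $\sigma_v=1$ and $\sigma_{vw}^2=\sum_{S\ni v,w}s_S$. A multilinear function on $[-1,1]^n$ attains its maximum at a vertex, so the Gaussian maximal inequality yields
\begin{align*}
\sum_{S\in I}|S|\,\E[g_S\partial_Sf]\le\E\max_{u\in\{-1,1\}^n}\sum_{S\in I}|S|\sqrt{s_S}\,g_Su_S\le\Big(2n\sum_{S\in I}|S|^2s_S\Big)^{1/2}\le n\sqrt{2p}.
\end{align*}
With $a=n\sqrt{2p}$ we get $N=n$ and $\omega=4p^2\eta$. Hence $\Var(f)\le77n(4p^2\eta)^{1/15}$, which proves the second claim. For the first claim with $0<\eta\le1$, choose $p=\lceil2\eta^{-1/17}\rceil$. If $\eta=0$ or $\eta>1$, it follows from $\Var(Z_\beta)\le\sum_Ss_S$.
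\end{proof}

\section{Consequences and comparison with the literature}\label{sec:literature}
In this section $U=\{-1,1\}^n$ and $\mu$ is uniform. We begin with spin glasses on graphs.

\begin{corollary}\label{cor:graph}
Let $X$ be the process \eqref{eq:graph} on a simple graph with $m\ge1$ edges, maximum degree $\Delta$ and average degree $d=2m/n$. For all $\beta\in(0,\infty]$,
\begin{align*}
\Var(Z_\beta)\le Cm\left(\frac{\Delta}{d^2}\right)^{1/15}.
\end{align*}
Moreover, if $\hat u$ and $\hat u^t$ are maximizers for the couplings $g$ and $g^t$, then for $0<t\le1$,
\begin{align*}
\E\bigg[\frac1m\sum_{\{v,w\}\in\mathcal E}\hat u_v\hat u_w\hat u^t_v\hat u^t_w\bigg]\le C\left(\frac{\Delta}{d^2t^{15}}\right)^{1/12}.
\end{align*}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
Let $I=\mathcal E$, let $I_v$ be the set of edges at $v$, and write $Z_\beta=f(g)$. Then $f$ is convex, has all block sign symmetries, and satisfies $|\partial_ef|\le1$. Take $\sigma_v^2=\deg(v)$, and take $\sigma_{vw}=1$ for adjacent vertices and $\sigma_{vw}=0$ otherwise. Thus $N=\sum_{v\ne w}\sigma_{vw}^4=2m$. Since $\langle g,\nabla f\rangle$ is an average of values of $X$, we have
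\begin{align*}
\sum_v\E\langle g_{I_v},\nabla_vf\rangle\le2\,\E[Z]\le2\sqrt{2mn\log2}=:a .
\end{align*}
This gives $\omega=16(\log2)^2\Delta/d^2$. Both claims follow from Theorem~\ref{thm:main}, because for $\beta=\infty$ the derivative of $f$ in $g_{vw}$ equals $\hat u_v\hat u_w$ almost surely.
\end{proof}

For the SK model in its usual normalization, Corollary~\ref{cor:graph} gives
\begin{align*}
\sup_{0<\beta\le\infty}\Var(Z_\beta)\le Cn^{14/15},\qquad\E\bigg[\Big(\frac{\langle\hat u,\hat u^t\rangle}{n}\Big)^2\bigg]\le\frac{C}{(nt^{15})^{1/12}}\quad(0<t\le1).
\end{align*}
At $\beta=\infty$ the first bound improves the estimate $o(n)$ of \citet{chl2018} by a power. By the second, the two ground states are nearly orthogonal as soon as $t\gg n^{-1/15}$. For the $\ell_\infty\to\ell_1$ norm of an $n\times n$ standard Gaussian matrix we obtain variance $O(n^{2-1/15})$ in place of $\bar\sigma^2=n^2$. For the Edwards--Anderson model on a $D$-dimensional discrete torus, the variance per edge is $O(D^{-1/15})$, uniformly in the side length. Some growth of the degrees is needed, since there is no superconcentration on graphs of bounded degree \citep{chatterjee2008,chatterjee2009}. On very irregular graphs, where $\Delta$ is of order $d^2$ or larger, the corollary gives no improvement over $\bar\sigma^2$.

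The upper bound of \citet[Proposition~2]{giessing2023} contains the term $\bar\sigma^2\rho$, where $\rho$ bounds the correlations between distinct marginals. On a $d$-regular graph, neighboring points of the cube have correlation $1-4/n$, so that bound is of order $nd$. The lower bound of \citet[Proposition~1]{giessing2023} is of order $d$. The interval \eqref{eq:regular} improves the upper end by a power of $d$ and the lower end by a factor of order $n/d$.

Theorem~\ref{thm:multilinear} covers mean-field models with interactions of all orders, even or odd.

\begin{corollary}\label{cor:mixed}
Let $\xi(x)=\sum_{p\ge2}c_px^p$ with $c_p\ge0$ and $\xi''(1)<\infty$. Let $X$ be the centered Gaussian field on $\{-1,1\}^n$, $n\ge2$, with covariance $n\xi(\langle u,u'\rangle/n)$. Then $\Var(Z_\beta)\le C\xi''(1)\,n^{16/17}$ for all $\beta\in(0,\infty]$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:mixed}]
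By scaling assume $\xi''(1)=1$, so that $\xi(1)\le\xi'(1)\le1$. Put $\bar u=n^{-1}\sum_vu_v$ and expand $n\xi(\bar u)=\sum_Ss_Su_S$ on $\{-1,1\}^n$. The coefficients are nonnegative, and $X$ has the law of the sum in \eqref{eq:multilinear}. Evaluating the expansion at points with at most two negative coordinates gives
\begin{align*}
\sum_{S\ni v}s_S=\tf{n}{2}\big[\xi(1)-\xi(1-\tf2n)\big]\le1,\qquad
\sum_{S\ni v,w}s_S=\tf n4\big[\xi(1)-2\xi(1-\tf2n)+\xi(1-\tf4n)\big]\le\tf1n .
\end{align*}
Thus $\eta\le1/n$. For uniformly distributed $u$,
\begin{align*}
\sum_{|S|\le1}s_S=n\,\E[\xi(\bar u)]+n^2\,\E[\bar u\,\xi(\bar u)]\le n\,\E[\bar u^2]+n^2\,\E[\bar u^4]\le4 .
\end{align*}
The claim follows from Theorem~\ref{thm:multilinear}.
\end{proof}

\section{Two-sided bounds on the variance and the concentration function}\label{sec:lower}
For fields of degree at most two on the discrete cube, Theorem~\ref{thm:multilinear} has a converse.

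\begin{theorem}\label{thm:twosided}
Let $X$ be as in \eqref{eq:multilinear}, with $s_S=0$ unless $1\le|S|\le2$. Let $Z=\max_{u\in\{-1,1\}^n}X_u$ and suppose that $\chi=\frac1n\sum_Ss_S^2$ is positive. Then
\begin{align}\label{eq:twosided}
c\,n\chi^2\le\Var(Z)\le C\,n\chi^{1/15},
\end{align}
and for all $\varepsilon>0$,
\begin{align}\label{eq:Q}
c\min\Big\{1,\frac{\varepsilon}{\sqrt n\,\chi^{1/30}}\Big\}\le Q(Z,\varepsilon)\le C\min\Big\{1,\frac{\varepsilon}{\sqrt n\,\chi}\Big\}.
\end{align}
\end{theorem}

\begin{remark}
Along a sequence of such fields, $\Var(Z)=o(n)$ if and only if $\chi\to0$. Likewise, $\Var(Z)/n$ is polynomially small in $n$ if and only if $\chi$ is.
\end{remark}

We use the theorem of \citet{prekopa1973} that marginals of log-concave functions are log-concave. \citet{giessing2023} observed that each index contributes a log-concave summand to the density of a Gaussian maximum. A sum of such functions need not be log-concave, but on the cube all summands coincide by symmetry. We claim no novelty for this observation.

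Let $\hat u$ be a maximizer of $X$, and set
\begin{align*}
b_S=\sqrt{s_S}\,\E[g_S\hat u_S]=\E[Z(g_S^2-1)]\ge0,\qquad h_v=\sum_{S\ni v}b_S .
\end{align*}
The variables $(g_S^2-1)/\sqrt2$ are centered and orthonormal, so Bessel's inequality gives
\begin{align}\label{eq:bessel}
\Var(Z)\ge\frac12\sum_Sb_S^2 .
\end{align}
Neither \eqref{eq:bessel} nor the following lemma needs the normalization in \eqref{eq:multilinear}.

\begin{lemma}\label{lem:flip}
If $v\in S$ and $s_S>0$, then $h_v>0$ and $b_S\ge s_S/(20h_v)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:flip}]
Let $X'_u=X_u-\sqrt{s_S}\,g_Su_S$, let $Z_\pm=\max\{X'_u:u_S=\pm1\}$, and let $\theta=(Z_--Z_+)/2$. Then $\hat u_S$ is almost surely the sign of $\sqrt{s_S}\,g_S-\theta$. The variable $\theta$ is independent of $g_S$. It is symmetric, because changing the signs of all $g_{S'}$ with $S'\ni v$ exchanges $Z_+$ and $Z_-$.

The maxima of $X$ over $\{u_S=1\}$ and $\{u_S=-1\}$ differ by $2|\sqrt{s_S}\,g_S-\theta|$. Flipping $\hat u_v$ moves the maximizer from one of these sets to the other and lowers $X$ by $2\sum_{S'\ni v}\sqrt{s_{S'}}\,g_{S'}\hat u_{S'}$. Therefore $\E|\sqrt{s_S}\,g_S-\theta|\le h_v$. By Jensen's inequality, $\E|\theta|\le h_v$ and $\sqrt{s_S}\le2h_v$. Hence $\Psi(y)=\PP\{\theta\le y\}$ satisfies $\Psi(0)\ge1/2$ and $\Psi(2h_v)\ge3/4$.

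Let $r$ be the number of distinct linear forms among the $X'_u$ with $u_S=1$. Almost surely exactly one of them attains $Z_+$. For such $u$, the map $g_{S'}\mapsto u_{S'}g_{S'}$ preserves the Gaussian measure and both of $Z_\pm$, and it carries $X'_u$ to $X'_{\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$. Thus
\begin{align*}
\Psi(y)=r\,\PP\{Z_+\le X'_{\mathbf 1},\ Z_-\le X'_{\mathbf 1}+2y\}.
\end{align*}
The two constraints define a convex set of pairs $(g,y)$, so $\Psi$ is log-concave. For $0\le y\le2h_v$ this gives $\Psi(y)\ge\frac12(3/2)^{y/(2h_v)}\ge\frac12+y/(10h_v)$. Finally,
\begin{align*}
b_S=\sqrt{s_S}\,\E\big[|g_S|\big(2\Psi(\sqrt{s_S}|g_S|)-1\big)\big]\ge\PP\{|g_S|\ge1\}\,\frac{s_S}{5h_v}\ge\frac{s_S}{20h_v}.
\end{align*}
\end{proof}

For the process \eqref{eq:graph} on a $d$-regular graph, summing Lemma~\ref{lem:flip} over the edges at $v$ gives $h_v^2\ge d/20$. By \eqref{eq:bessel} and the Cauchy--Schwarz inequality, $\Var(Z)\ge(\frac12\sum_vh_v)^2/(nd)\ge n/80$. This is the lower bound in \eqref{eq:regular}.

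\begin{proof}[Proof of Theorem~\ref{thm:twosided}]
We have $\chi\le1$, $\eta\le2\chi$ and $\sum_{|S|=1}s_S\le n\sqrt\chi$. So the upper bound in \eqref{eq:twosided} follows from Theorem~\ref{thm:multilinear} with $p=2$.

For the lower bound let $L=\sqrt{8/\chi}$ and $B=\{v:h_v>L\}$. By the Gaussian maximal inequality,
\begin{align*}
L|B|\le\sum_{v\in B}h_v\le\E\max_u\sum_S|S\cap B|\sqrt{s_S}\,g_Su_S\le2\sqrt{n|B|},
\end{align*}
and hence $|B|\le n\chi/2$. The numbers $\chi_v=\sum_{S\ni v}s_S^2$ are at most one and their sum is at least $n\chi$. Therefore $\sum_{v\notin B}\chi_v\ge n\chi/2$. By \eqref{eq:bessel} and Lemma~\ref{lem:flip},
\begin{align*}
\Var(Z)\ge\frac14\sum_{v\notin B}\sum_{S\ni v}b_S^2\ge\frac{1}{1600L^2}\sum_{v\notin B}\chi_v\ge c\,n\chi^2 .
\end{align*}

The symmetry argument in the proof of Lemma~\ref{lem:flip} shows that $Z$ has the law of $X_{\mathbf 1}$ conditioned on the convex cone $\{X_{\mathbf 1}\ge X_u\text{ for all }u\}$. This law is log-concave. By \citet{bobkov2015}, for a log-concave law the ratio of $Q(Z,\varepsilon)$ to $\varepsilon/\sqrt{\Var(Z)+\varepsilon^2/12}$ lies between $1/\sqrt{12}$ and $1$. Together with \eqref{eq:twosided} this proves \eqref{eq:Q}.
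\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{Heuristics}
This subsection is motivation only. Let $F$ be a slightly smoothed version of the SK ground state energy. If the variance is large, then the gradient survives the smoothing. In the simplest scenario, $\partial_{vw}F\approx m_vm_w/\sqrt n$ for magnetizations $m_v$ that depend smoothly on $g$. A perturbation of $g$ then changes $\partial_{vw}F$ at the rate
\begin{align*}
(\dot m_vm_w+m_v\dot m_w)/\sqrt n .
\end{align*}
On the block of edges at $v$, the first term has rank one, while the second is spread over many directions. On the block at $w$ the roles are exchanged. So, on average over the blocks, half of the squared norm of the Hessian lies in the part of low rank.

On the other hand, $m_v$ should be an odd function of the local field $\sum_wg_{vw}m_w/\sqrt n$. By the Poincar\'e inequality, $m_v$ then inherits at least the mean square response of its neighbors. It also responds directly to the couplings at $v$. So the part of low rank should carry more than half, a contradiction. This is a version of the instability of the replica symmetric solution found by \citet{almeida1978}.

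The proof makes no assumption on the form of $\nabla F$ and uses singular values of the Hessian in place of magnetizations. Convexity shows that the large singular values of the rows in each block carry more than half of their squared norm (Propositions~\ref{prop:half} and~\ref{prop:excess}). Since the blocks overlap weakly, the corresponding singular spaces are almost orthogonal, and they cannot all carry that much (Proposition~\ref{prop:overlap}). This last step requires a Hessian without very large eigenvalues, so we first damp those with a resolvent.

\subsection{Details}
We write $\|\phi\|_2^2=\E|\phi(g)|^2$. Let $P_s$ be the Ornstein--Uhlenbeck semigroup on $\R^I$, with generator $-\mathcal L$, and let $P^v_s$ be the semigroup that acts on the coordinates in $I_v$ only. The operators $P_s$, $P_s^v$, $\E_v$ and $\mathcal L$ commute. Put $\kappa_s=(e^{2s}-1)^{-1/2}$. We recall that for bounded measurable functions $\phi,\psi$ with values in a Euclidean space,
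\begin{align}
|\nabla_v^jP^v_s\phi|^2&\le j!\,\kappa_s^{2j}\sup|\phi|^2\qquad\text{at every point},\label{eq:smooth}\\
\E\langle\phi,\psi\rangle&=\E\langle\E_v\phi,\E_v\psi\rangle+2\int_0^\infty\E\langle\nabla_vP^v_s\phi,\nabla_vP^v_s\psi\rangle\,ds.\label{eq:cov}
\end{align}
Inequality \eqref{eq:smooth} is Bessel's inequality for the Hermite polynomials of degree $j$, applied to the differentiated Mehler formula. Identity \eqref{eq:cov} follows from the Hermite expansion and holds for all square integrable functions. For Lipschitz functions, $\nabla_vP^v_s=e^{-s}P^v_s\nabla_v$. The same statements hold for the full semigroup and gradient. Finally, for smooth functions with bounded derivatives,
\begin{align}\label{eq:generator}
\E\langle\nabla\phi,\nabla\psi\rangle=\E\langle\phi,\mathcal L\psi\rangle,\qquad\|\mathcal L\psi\|_2^2=\|\nabla\psi\|_2^2+\|\nabla^2\psi\|_2^2 .
\end{align}

Fix $t>0$ and set
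\begin{align*}
k=\max\{1,1/t\},\qquad F=e^{t/2}P_{t/2}f,\qquad H=\nabla^2F\succeq0,\qquad\varphi_v=\E_v\nabla_vF .
\end{align*}
For an $I\times I$ matrix $A$, we write $A_v$ for its $I_v\times I$ submatrix. We write $A_{vv}$, $A_{v\bar v}$ and $A_{\bar v\bar v}$ for its blocks with respect to the partition of $I$ into $I_v$ and $I\setminus I_v$. Since $\nabla F=P_{t/2}\nabla f$ and $\kappa_{t/2}^2\le k$, inequality \eqref{eq:smooth} gives the pointwise bounds
\begin{align}\label{eq:pointwise}
|H_v|^2\le k\sigma_v^2,\qquad|\nabla H_v|^2=|\nabla_vH|^2\le2k^2\sigma_v^2,\qquad|\nabla^2H_v|^2\le6k^3\sigma_v^2 .
\end{align}
For the same reason, the rows of $H$ indexed by $I_v\cap I_w$ have total squared norm at most $k\sigma_{vw}^2$. Integration by parts shows that
\begin{align}\label{eq:av}
a_v:=\E\tr H_{vv}=e^{-t/2}\,\E\langle g_{I_v},\nabla_vf\rangle,\qquad\text{so that}\quad\sum_va_v\le a .
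\end{align}

The first proposition bounds the correlation between the mixed derivatives $H_{v\bar v}$ and any matrix field of small operator norm. The Cauchy--Schwarz inequality alone would give the coefficient $1/2$ in front of $\|O\|_2^2$. The proof of the theorem depends on its being $1/4$.

\begin{proposition}\label{prop:half}
Let $\bar R(g)$ be a measurable square matrix, indexed by $I\setminus I_v$, that does not depend on $g_{I_v}$ and satisfies $\|\bar R\|_\op\le1$. Set $O=H_{v\bar v}\bar R$. Let $W(g)$ be a measurable matrix of the same shape as $O$, with $\|W\|_\op\le\tau$ and $|W|^2\le k\sigma_v^2$ everywhere. Then
\begin{align*}
\E\langle O,W\rangle\le\frac14\|O\|_2^2+\frac14\|\nabla\varphi_v\|_2^2+\frac12\|W\|_2^2+5k\sigma_v\sqrt{a_v\tau}.
\end{align*}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
Fix $s>0$ and $\iota>0$, and let $M=P^v_sH_{vv}+\iota\,\Id$. This matrix is positive definite, and $a':=\E\tr M$ tends to $a_v$ as $\iota\downarrow0$. For $i,j\in I_v$, denote the $i$th rows of $O$ and $W$ by $O_i$ and $W_i$, and define the vectors
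\begin{align*}
A_{ij}=\partial_jP^v_sO_i,\qquad B_{ij}=\partial_jP^v_sW_i .
\end{align*}
Since $\bar R$ does not depend on $g_{I_v}$ and third derivatives of $F$ are symmetric,
\begin{align}\label{eq:A}
A_{ij}=e^{-s}\sum_{b\notin I_v}(\partial_bM)_{ij}\,\bar R_b=A_{ji},
\end{align}
where $\bar R_b$ is row $b$ of $\bar R$. For a fixed unit vector $y\in\R^{I_v}$, the function $\sum_iy_iW_i$ has norm at most $\tau$. Hence \eqref{eq:smooth} shows that, at every point and for every such $y$,
\begin{align}\label{eq:B}
\sum_j\Big|\sum_iy_iB_{ij}\Big|^2\le\kappa_s^2\tau^2,\qquad|B|\le\kappa_s\sqrt k\,\sigma_v .
\end{align}

Now fix a point. Express the indices $i$ and $j$ of $A$, $B$ and $\partial_bM$ in an orthonormal eigenbasis of $M$ at this point, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Relations \eqref{eq:A} and \eqref{eq:B} remain valid in this basis. By the symmetry of $A$,
\begin{align}\label{eq:lowertriangle}
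\sum_{i>j}\langle A_{ij},B_{ij}\rangle\le\frac12\sum_{i>j}|A_{ij}|^2+\frac12|B|^2\le\frac14|A|^2+\frac12|B|^2 .
\end{align}
For the remaining terms, put $r_i^2=\sum_j|B_{ij}|^2$. The Cauchy--Schwarz inequality gives
\begin{align}\label{eq:uppertriangle}
\sum_{i\le j}\langle A_{ij},B_{ij}\rangle\le\Big(\sum_{i\le j}\frac{|A_{ij}|^2}{\sqrt{\lambda_i}}\Big)^{1/2}\Big(\sum_i\sqrt{\lambda_i}\,r_i^2\Big)^{1/2}.
\end{align}
By \eqref{eq:B} we have $r_i\le\kappa_s\tau$, and therefore
\begin{align}\label{eq:factor2}
\sum_i\sqrt{\lambda_i}\,r_i^2\le\kappa_s\tau\sqrt{\tr M}\,|B|\le\kappa_s^2\tau\sigma_v\sqrt{k\tr M}.
\end{align}
Differentiating $M^{1/2}M^{1/2}=M$ gives $(\partial_bM^{1/2})_{ij}=(\partial_bM)_{ij}/(\sqrt{\lambda_i}+\sqrt{\lambda_j})$. Since $\lambda_i\ge\lambda_j$ for $i\le j$ and $\bar R$ is a contraction, \eqref{eq:A} implies
\begin{align}\label{eq:factor1}
\sum_{i\le j}\frac{|A_{ij}|^2}{\sqrt{\lambda_i}}\le2e^{-2s}\sum_{b\in I}\sum_{i,j}\frac{(\partial_bM)_{ij}^2}{\sqrt{\lambda_i}+\sqrt{\lambda_j}}=2e^{-2s}\langle\nabla M^{1/2},\nabla M\rangle .
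\end{align}
The final bounds in \eqref{eq:lowertriangle}, \eqref{eq:factor2} and \eqref{eq:factor1} do not depend on the basis, so we may integrate them.

As $M\succeq\iota\,\Id$, the function $M^{1/2}$ is smooth with bounded derivatives. Also $\mathcal LM=P^v_s\mathcal LH_{vv}$. By \eqref{eq:generator} and \eqref{eq:pointwise},
\begin{align*}
\E\langle\nabla M^{1/2},\nabla M\rangle=\E\langle M^{1/2},\mathcal LM\rangle\le\sqrt{a'}\,\|\mathcal LH_{vv}\|_2\le\sigma_v\sqrt{8k^3a'} .
\end{align*}
Take expectations in \eqref{eq:lowertriangle}--\eqref{eq:factor1}, use the Cauchy--Schwarz and Jensen inequalities, and let $\iota\downarrow0$. We obtain
\begin{align*}
\E\langle A,B\rangle\le\frac14\|A\|_2^2+\frac12\|B\|_2^2+2^{5/4}e^{-s}\kappa_s\,k\sigma_v\sqrt{a_v\tau}.
\end{align*}
We integrate this over $s$. Since $\int_0^\infty e^{-s}\kappa_s\,ds=1$ and $2^{9/4}<5$, three applications of \eqref{eq:cov} give
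\begin{align*}
\E\langle O,W\rangle\le\E\langle\E_vO,\E_vW\rangle&+\frac14\big(\|O\|_2^2-\|\E_vO\|_2^2\big)\\
&+\frac12\big(\|W\|_2^2-\|\E_vW\|_2^2\big)+5k\sigma_v\sqrt{a_v\tau}.
\end{align*}
The first term on the right is at most $\frac12\|\E_vO\|_2^2+\frac12\|\E_vW\|_2^2$. Moreover, $\E_vH_{v\bar v}$ is the Jacobian of $\varphi_v$ in the coordinates outside $I_v$, so $\|\E_vO\|_2\le\|\nabla\varphi_v\|_2$. The claim follows.
\end{proof}

We now damp the large eigenvalues of $H$. For $\Lambda>0$ define
\begin{align*}
R=(\Id+H/\Lambda)^{-1},\qquad Y=HR=\Lambda(\Id-R).
\end{align*}
Because $H\succeq0$, both matrices are symmetric, $\|R\|_\op\le1$ and $\|Y\|_\op\le\Lambda$. Each row of $Y$ is at most as long as the corresponding row of $H$. For $\tau>0$, let $\Pi_v$ be the spectral projection of $Y_vY_v^{\mathsf T}$ associated with $(\tau^2,\infty)$. It is a measurable function of $g$.

The second proposition shows that, up to error terms, the singular values of $Y_v$ above $\tau$ carry more than half of its squared norm.

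\begin{proposition}\label{prop:excess}
For every $v$,
\begin{align*}
\|\Pi_vY_v\|_2^2\ge\frac12\|Y_v\|_2^2+\frac12\|\nabla_vF\|_2^2-\frac12\big(\|\varphi_v\|_2^2+\|\nabla\varphi_v\|_2^2\big)-12k\sigma_v\sqrt{a_v\tau}-\frac{6k^2\sigma_v^3}{\Lambda}.
\end{align*}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:excess}]
We first show that $R$ barely depends on the block $I_v$. Let $\bar R=\E_vR_{\bar v\bar v}$, and let $\widetilde R$ be the block diagonal matrix with $\widetilde R_{vv}=\Id$ and $\widetilde R_{\bar v\bar v}=\bar R$. Both are contractions. Since $\partial_eR=-R(\partial_eH)R/\Lambda$, the Poincar\'e inequality in $g_{I_v}$ and \eqref{eq:pointwise} give $\|R_{\bar v\bar v}-\bar R\|_2^2\le2k^2\sigma_v^2/\Lambda^2$. The rows of $R-\widetilde R$ indexed by $I_v$ form the matrix $-Y_v/\Lambda$, whose squared norm is at most $k\sigma_v^2/\Lambda^2$. The same bound holds for the columns indexed by $I_v$. Altogether,
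\begin{align*}
\|R-\widetilde R\|_2\le2k\sigma_v/\Lambda .
\end{align*}
The matrix $\widetilde Y=H_v\widetilde R$ consists of the two column blocks $H_{vv}$ and $O=H_{v\bar v}\bar R$. By the last display, $\|Y_v-\widetilde Y\|_2\le2k^{3/2}\sigma_v^2/\Lambda$. Put $\zeta=k^2\sigma_v^3/\Lambda$. As $|Y_v|$ and $|\widetilde Y|$ are at most $\sqrt k\,\sigma_v$,
\begin{align}\label{eq:normO}
\|H_{vv}\|_2^2+\|O\|_2^2=\|\widetilde Y\|_2^2\le\|Y_v\|_2^2+4\zeta .
\end{align}

Let $W=(\Id-\Pi_v)Y_v$. Then $\|W\|_\op\le\tau$ and $|W|^2=\langle Y_v,W\rangle\le k\sigma_v^2$. Split $W$ into the column blocks $W'$ and $W''$ indexed by $I_v$ and $I\setminus I_v$. Then
\begin{align*}
\|W\|_2^2\le\E\langle H_{vv},W'\rangle+\E\langle O,W''\rangle+2\zeta .
\end{align*}
The inner product $\langle H_{vv},W'\rangle$ is at most $\tau\tr H_{vv}$ and at most $k\sigma_v^2$, hence at most the geometric mean of these two numbers. So its expectation is at most $k\sigma_v\sqrt{a_v\tau}$. Applying Proposition~\ref{prop:half} to $W''$ and rearranging, we get
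\begin{align*}
\|W\|_2^2\le\frac12\|O\|_2^2+\frac12\|\nabla\varphi_v\|_2^2+12k\sigma_v\sqrt{a_v\tau}+4\zeta .
\end{align*}
The Poincar\'e inequality in $g_{I_v}$, applied to $\nabla_vF$, gives $\|H_{vv}\|_2^2\ge\|\nabla_vF\|_2^2-\|\varphi_v\|_2^2$. To finish, insert this and \eqref{eq:normO}, and use $\|\Pi_vY_v\|_2^2=\|Y_v\|_2^2-\|W\|_2^2$.
\end{proof}

The third proposition is a deterministic bound in the opposite direction.

\begin{proposition}\label{prop:overlap}
Let $D=\sum_{v\ne w}\sigma_{vw}^4$. At every point,
\begin{align*}
\sum_{v=1}^n|\Pi_vY_v|^2\le|Y|^2+\frac{k^{3/2}\Lambda\sqrt{ND}}{\tau^2}.
\end{align*}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:overlap}]
Extend each $\Pi_v$ by zero to a projection on $\R^I$. Fix $v\ne w$ and let $J=I_v\cap I_w$. Since $\Pi_v\preceq Y_vY_v^{\mathsf T}/\tau^2$ on $\R^{I_v}$, the $J\times J$ submatrix of $\Pi_v$ has trace at most $k\sigma_{vw}^2/\tau^2$. The same is true of $\Pi_w$. These submatrices are positive semidefinite, and only they contribute to $\tr(\Pi_v\Pi_w)$. Hence
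\begin{align*}
\tr(\Pi_v\Pi_w)\le k^2\sigma_{vw}^4/\tau^4 .
\end{align*}
Let $V$ be the matrix obtained by placing orthonormal bases of the ranges of $\Pi_1,\dots,\Pi_n$ side by side. Then $\Pi:=\sum_v\Pi_v=VV^{\mathsf T}$ has the same nonzero eigenvalues as $V^{\mathsf T}V$. Thus the positive part of $\Pi-\Id$ satisfies
\begin{align*}
|(\Pi-\Id)_+|^2\le|V^{\mathsf T}V-\Id|^2=\sum_{v\ne w}\tr(\Pi_v\Pi_w)\le\frac{k^2D}{\tau^4}.
\end{align*}
Moreover, $|Y^2|\le\Lambda|Y|\le\Lambda\sqrt{kN}$. The claim now follows from
\begin{align*}
\sum_v|\Pi_vY_v|^2=\tr(\Pi Y^2)\le\tr(Y^2)+|(\Pi-\Id)_+|\,|Y^2| .
\end{align*}
\end{proof}

It remains to compare the last two propositions and to choose $\tau$ and $\Lambda$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By enlarging $a$ and the $\sigma_{vw}$ slightly and then passing to the limit, we may assume that $\omega>0$. Put $\psi_v=\E_v\nabla_vf$, so that $\varphi_v=P_{t/2}\psi_v$, and define
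\begin{align*}
\Gamma(t)=\|\nabla F\|_2^2=\E\langle\nabla f(g),\nabla f(g^t)\rangle,\qquad
\ell(t)=\frac12\sum_v\big(\|P_{t/2}\psi_v\|_2^2+\|\nabla P_{t/2}\psi_v\|_2^2\big).
\end{align*}
Because the blocks form a double cover, $\frac12\sum_v|Y_v|^2\ge|Y|^2$ and $\frac12\sum_v|\nabla_vF|^2\ge|\nabla F|^2$. Sum Proposition~\ref{prop:excess} over $v$ and compare the result with the expectation of Proposition~\ref{prop:overlap}. The terms $\|Y\|_2^2$ cancel. By \eqref{eq:av} and the Cauchy--Schwarz inequality, $\sum_v\sigma_v\sqrt{a_v}\le\sqrt{Na}$, so we are left with
\begin{align*}
\Gamma(t)\le\ell(t)+12k\sqrt{Na\tau}+\frac{6k^2\sigma_*N}{\Lambda}+\frac{k^{3/2}\Lambda\sqrt{ND}}{\tau^2}.
\end{align*}
Choose
\begin{align*}
\delta=(k^{15}\omega)^{1/12},\qquad\tau=\frac{\delta^2N}{k^2a},\qquad\Lambda=\frac{k^2\sigma_*}{\delta}.
\end{align*}
The three error terms become $12N\delta$, $6N\delta$ and $Nk^{15/2}\sqrt\omega/\delta^5=N\delta$. Hence, for all $t>0$,
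\begin{align}\label{eq:Gamma}
\Gamma(t)\le\ell(t)+19N\omega^{1/12}\max\{1,1/t\}^{5/4}.
\end{align}
If all $\psi_v$ vanish, then $\ell=0$, and \eqref{eq:chaos} follows.

By \eqref{eq:cov} for the full semigroup, $\Var(f(g))=\int_0^\infty e^{-t}\Gamma(t)\,dt$, and we always have $\Gamma(t)\le N/2$. So \eqref{eq:main} is trivial unless $t_0:=\omega^{1/15}\le1$. The function $e^{-t}\ell(t)$ is the derivative of $-\frac12e^{-t}\sum_v\|P_{t/2}\psi_v\|_2^2$, so its integral over $(0,\infty)$ equals $\frac12\sum_v\|\psi_v\|_2^2$. Using the trivial bound for $t\le t_0$ and \eqref{eq:Gamma} for $t>t_0$, we conclude that
\begin{align*}
\Var(f(g))\le\frac12\sum_v\|\psi_v\|_2^2+\frac{Nt_0}{2}+19Nt_0^{5/4}\Big(\int_{t_0}^1t^{-5/4}\,dt+1\Big)\le\frac12\sum_v\|\psi_v\|_2^2+77Nt_0 .
\end{align*}
This is \eqref{eq:main}.
\end{proof}

\end{document}

% Typesetting note: the proof of Corollary 3 abbreviates \tfrac as \tf.
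% Add \newcommand{\tf}{\tfrac} to the preamble before compiling.
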